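\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\comm}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A Necessary and Sufficient Condition for Generic Linear Stabilization with Limited Model Information for Under-Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of a plant's model local designers must know in order to stabilize it. The plants are discrete-time linear systems with an arbitrary zero pattern, independent unbounded parameters, and arbitrary actuation. The subcontrollers are linear, time-invariant, and of any fixed order, and they may exchange their states over a strongly connected control graph containing the plant graph. For every design graph, a combinatorial condition decides between two alternatives. Either a design method with rational gains gives a deadbeat closed loop for almost every plant, or every Borel design method fails on a set of positive measure and every semialgebraic one stabilizes a vanishing fraction of the plants as the parameter range grows. For vertex-transitive networks of equally sized subsystems with dense blocks, the transition occurs where the ratio of inputs to states crosses the least isoperimetric ratio of a set of subsystems known to one designer. Lastly, in strongly connected networks with dense blocks and an input at every node, one under-actuated subsystem makes the competitive ratio infinite unless the design graph is complete.
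\end{abstract}

\section{Introduction}

Power networks, vehicle platoons, and supply chains are assembled from subsystems with different owners. Their controllers routinely exchange signals during operation. Their models are exchanged much less readily, because a model may be confidential, and because nobody wants to retune a controller whenever a remote component is replaced. Each subcontroller is then designed from a part of the plant model only.

Langbort and Delvenne~\cite{LD} and Farokhi, Langbort, and Johansson~\cite{FLJ} made this problem precise. In~\cite{FLJ}, a design graph records which models each designer can read, and the plant $x(k+1)=Ax(k)+Bu(k)$ is fully-actuated: $B$ is square and block diagonal, with singular values at least $\epsilon$. The deadbeat gain $-B^{-1}A$ then needs no exchange of models, and its quadratic cost is at most $1+1/\epsilon^2$ times the optimum. Later work treats dynamic controllers and disturbances~\cite{FJ11,FLJ13}. This theory rests on the ability of a subsystem to cancel all incoming couplings in one step, and it admits under-actuation only at nodes that influence no other node. Finding conditions to replace full actuation is proposed in~\cite[Sec.~5]{FLJ}. Without that assumption, even the first question has, to our knowledge, remained open: which design graphs allow the plant to be stabilized?

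Related work gives sufficient conditions. System level synthesis designs controllers for under-actuated plants from local models, provided that the plant is localizable~\cite{WMD14,ADLM}. Conger et al.~\cite{Conger} give rank tests for the effect of locality constraints on a given plant. Spatial decay results show that local controllers are nearly optimal under uniform stabilizability bounds and restrictions on graph growth~\cite{Shin,ZM}. These results do not tell us whether some other design method succeeds when their hypotheses fail. Fixed-mode theory~\cite{WD,Liu} is exact, but it assumes a designer who knows the whole model. Adaptive controllers can learn a missing model~\cite{FJ15}; they are nonlinear and are outside our scope.

In this paper, we answer the question for linear time-invariant subcontrollers that may exchange their states over a strongly connected control graph containing the plant graph. The zero pattern of $[A\;B]$ and the design graph are arbitrary. Informally, \emph{almost all plants can be stabilized if and only if every way of losing control of a nonzero mode is noticed by some single designer}. Theorem~\ref{th:main} states this as a finite condition, the absence of what we call a hidden set. It also gives a zero--one law. If a semialgebraic design method stabilizes a nonvanishing fraction of the plants as the parameter range grows, then another one drives almost every plant to the origin in finite time.

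The condition yields a rate of exchange between actuators and model information. On vertex-transitive networks with dense blocks, the critical number of inputs per state is an isoperimetric ratio (Theorem~\ref{th:iso}). For example, let each subsystem have two states and one input. Knowing the models within two hops is enough on a ring, and three hops are enough on a square torus. On a cubic graph, no radius $r$ is enough as long as the girth is at least $2r+2$. We also show, for strongly connected networks with dense blocks, that the worst-case guarantees of~\cite{FLJ} do not survive under-actuation.

Several of our tools are borrowed. Obtaining compensators from the minors of $[zI-A\;\;B]$ comes from the theory of systems over rings~\cite{KS,Habets}, and our controller realization is that of system level synthesis~\cite{ADLM}. Lemmas~\ref{lem:poly} and~\ref{lem:typical} adapt the solvability criterion for sparse polynomial systems~\cite{Sturmfels}. Zhang and Xia~\cite{ZX,ZX2} study controllability when one group of entries is generic and another is arbitrary. That question involves a single splitting of the parameters and no controller design.

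Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:iso} derives the isoperimetric threshold. Section~\ref{sec:worst} treats worst-case guarantees, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\subsection{Notation}
Graphs are directed and have vertex set $\{1,\dots,q\}$. We write $G'\supseteq G$ if every edge of $G$ is an edge of $G'$. An undirected graph is identified with a symmetric directed one, and self-loops are ignored in degrees and girth. The vectors $e_a$ are standard basis vectors. ``Almost every'' and ``null'' refer to Lebesgue measure. A matrix is stable if its spectral radius is less than one. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities, and a map is semialgebraic if its graph is.

\section{Control Design with Limited Model Information}\label{sec:problem}

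\subsection{Illustrative Example}
Consider two plants, each made of two scalar subsystems:
\begin{align}
x(k+1)&=\begin{bmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{bmatrix}x(k)+\begin{bmatrix}b_1\\0\end{bmatrix}u(k),\label{ex1}\\
x(k+1)&=\begin{bmatrix}a_{11}&0\\0&a_{22}\end{bmatrix}x(k)+\begin{bmatrix}b_1\\b_2\end{bmatrix}u(k).\label{ex2}
\end{align}
Designer $i$ knows row $i$ only. Both plants are controllable for almost all parameter values. Plant~(\ref{ex1}) loses controllability when $b_1=0$ or $a_{21}=0$. In either event one designer can tell, and can raise its gains as the event is approached. Plant~(\ref{ex2}) also loses controllability when $a_{11}=a_{22}$, and then neither designer sees anything unusual. We will see that almost every plant~(\ref{ex1}) can be stabilized without exchanging models, and that this is false for~(\ref{ex2}).

\subsection{Plant Model}
The plant is
\[
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\RR^n,\quad u(k)\in\RR^m .
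\]
Subsystem $i$ owns $n_i\ge1$ of the states and $m_i\ge0$ of the inputs, and matrices are partitioned accordingly. A \emph{pattern} is a set $\Pi\subseteq\{1,\dots,n\}\times\{1,\dots,n+m\}$. The entries $\theta_{ac}$ of $\theta=[A\;B]$ with $(a,c)\in\Pi$ are \emph{free}, and the others are zero. The set of plants is thus $\p=\RR^\Pi$. The plant graph $G_\p$ has the edge $(j,i)$ if $A_{ij}$ contains a free entry.

A pattern has \emph{dense blocks} if $G_\p$ has all self-loops, $1\le m_i\le n_i$ for all $i$, and the free entries are exactly the entries of the blocks $B_{ii}$ and of the blocks $A_{ij}$ with $(j,i)$ in $G_\p$. This is the pattern of~\cite{FLJ} with rectangular blocks $B_{ii}$. We assume it only in Sections~\ref{sec:iso} and~\ref{sec:worst}.

\subsection{Controller Model}
Let $G_\K$ be a control graph with all self-loops. A controller has the form
\begin{equation}\label{ctrl}
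\xi(k+1)=F\xi(k)+Lx(k),\qquad u(k)=H\xi(k)+Kx(k),
\end{equation}
where subcontroller $i$ owns $\nu_i\ge0$ components of $\xi$. The $(i,j)$ blocks of $F,L,H,K$ vanish unless $(j,i)$ is an edge of $G_\K$. Hence a subcontroller reads the plant and controller states of its in-neighbors, and signals travel one edge per time step. Static gains correspond to $\nu_i=0$. The closed-loop matrix is
\[
A_{\rm cl}=\begin{bmatrix}A+BK&BH\\L&F\end{bmatrix}.
\]

\subsection{Control Design Methods}
Let $G_\comm$ be a design graph with all self-loops. Designer $i$ \emph{knows} subsystem $j$, and the corresponding rows of $\theta$, if $(j,i)$ is an edge of $G_\comm$. Its \emph{local model} $\theta^i$ is the vector of free entries in the rows that it knows. The design graph is communication-less if it has self-loops only.

A \emph{design method} $\Gamma$ consists of orders $\nu_1,\dots,\nu_q$ and Borel maps $\Gamma_1,\dots,\Gamma_q$, where $\Gamma_i(\theta^i)$ is block row $i$ of $F,L,H,K$. The pattern and the graphs are public. We call $\Gamma$ semialgebraic if every $\Gamma_i$ is. This class includes the methods built from finitely many arithmetic operations, comparisons, and solutions of algebraic Riccati equations.

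\subsection{Performance Metrics}
A method \emph{stabilizes} $\theta$ if $A_{\rm cl}$ is stable, and is \emph{deadbeat} for $\theta$ if $A_{\rm cl}$ is nilpotent.

\begin{definition}[Stabilized Fraction]
\[
\delta(\Gamma)=\limsup_{R\to\infty}\frac{\operatorname{vol}\{\theta\in[-R,R]^\Pi\mid \Gamma\text{ stabilizes }\theta\}}{(2R)^{|\Pi|}}.
\]
\end{definition}

\begin{definition}[Competitive Ratio, after \cite{LD,FLJ}]
Let $J=\sum_{k\ge1}\|x(k)\|^2+\sum_{k\ge0}\|u(k)\|^2$ be the closed-loop cost with $\xi(0)=0$, and let $J^*$ be the minimum of this sum over all input sequences. Then $r_\p(\Gamma)$ is the supremum of $J/J^*$ over all stabilizable plants and all $x(0)$, with $0/0=1$.
\end{definition}

\subsection{Problem Formulation}
Given the pattern and the graphs, we want to decide whether some design method stabilizes almost every plant and, if none does, how large $\delta(\Gamma)$ can be. Theorem~\ref{th:every} will show why a null set of plants has to be excepted.

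\section{Plant and Design Graph Influence on Stabilizability}\label{sec:main}

Let $M(\theta,z)=[zI-A\;\;-B]$. A mode $z$ is uncontrollable when $v^TM(\theta,z)=0$ for some $v\ne0$. Fix a nonempty set $\cS\subseteq\{1,\dots,n\}$, to be thought of as the support of $v$. For each column $c$, put $\cN_c=\{a\in\cS\mid(a,c)\in\Pi\}$. With $v_c=0$ for $c\notin\cS$, column $c$ of the equation $v^TM=0$ reads
\begin{equation}\label{fc}
f_c:=\sum_{a\in\cN_c}\theta_{ac}v_a-zv_c=0 .
\end{equation}
Let $\cE_c\subseteq\RR^{n+1}$ be the set of exponent vectors of $f_c$, with coordinate $0$ assigned to $z$. It consists of the points $e_a$, $a\in\cN_c$, together with $e_0+e_c$ if $c\in\cS$. Column $c$ is \emph{active} if $\cE_c\ne\emptyset$. It is \emph{exposed} to designer $i$ if it is active and $i$ knows all rows in $\cN_c$.

\begin{definition}[Hidden Set]\label{def:hidden}
The set $\cS$ is hidden from designer $i$ if one can choose two points of $\cE_c$ for each column $c$ exposed to $i$ so that the differences of the chosen pairs are linearly independent. A hidden set is a nonempty set that is hidden from every designer.
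\end{definition}

For a set $\cJ$ of active columns, let $\rho(\cJ)$ be the dimension of the span of $\{y-y'\mid y,y'\in\cE_c,\ c\in\cJ\}$. Rado's theorem~\cite{Rado} says that finitely many sets of vectors have linearly independent representatives if and only if, for each $s$, any $s$ of the sets together span at least $s$ dimensions. Therefore $\cS$ is hidden from $i$ if and only if
\begin{equation}\label{rado}
\rho(\cJ)\ge|\cJ|\quad\text{for every set $\cJ$ of columns exposed to $i$.}
\end{equation}

\begin{theorem}\label{th:main}
Let the pattern and the design graph be arbitrary, and let $G_\K\supseteq G_\p$ be strongly connected. The following are equivalent.
\begin{enumerate}
\item[(a)] There is no hidden set.
\item[(b)] Some semialgebraic design method is deadbeat for almost every plant.
\item[(c)] Some design method stabilizes almost every plant.
\item[(d)] Some semialgebraic design method has $\delta(\Gamma)>0$.
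\end{enumerate}
\end{theorem}

Clearly (b) implies (c) and (d). Theorem~\ref{th:pos} below shows that (a) implies (b). Theorem~\ref{th:neg} shows that each of (c) and (d) implies (a).

\begin{remark}\label{rem:extremes}
If one designer knows everything, then (a) holds exactly when almost every plant is stabilizable, by Theorem~\ref{th:pos} and Lemma~\ref{lem:typical}. This is a structural property in the sense of Lin~\cite{Lin}.

At the other extreme, take scalar subsystems and a communication-less design graph. A singleton $\cE_c$ is always exposed to someone. If there is none, the columns exposed to designer $a$ offer the differences $e_0+e_c-e_a$, which are independent. So $\cS$ is hidden exactly when no $\cE_c$ is a singleton. When the diagonal of $A$ is free, (a) then says that for each nonempty $\cS$, some input or some state outside $\cS$ acts on exactly one state of $\cS$. This is the zero forcing condition of strong structural controllability~\cite{MY,MZC}. The design graph thus interpolates between the two classical notions. In particular, (\ref{ex1}) has no hidden set, whereas $\{1,2\}$ is hidden in~(\ref{ex2}).
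\end{remark}

\begin{remark}
A fully-actuated pattern with dense blocks has no hidden set. If $\cS$ meets subsystem $i$, the $n_i$ input columns of that subsystem are exposed to $i$ and have $\rho\le n_i-1$. This agrees with the deadbeat design of~\cite{FLJ}.
\end{remark}

\subsection{First case: no hidden set}

The first lemma turns a violation of~(\ref{rado}) into a test that one designer can evaluate.

\begin{lemma}\label{lem:poly}
Fix $\cS$, and let $\cJ$ be a set of active columns with $\rho(\cJ)<|\cJ|$. There is a nonzero real polynomial in the free entries with positions in $\cS\times\cJ$ that vanishes at every complex $\theta$ for which the equations $f_c=0$, $c\in\cJ$, have a complex solution with $z\ne0$ and $v_a\ne0$ for all $a\in\cS$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:poly}.\end{proof}

The second lemma describes what the subcontrollers can compute together. Write $\lambda=z^{-1}$ for the unit delay. Let $b$ be a state and $a$ a state or an input. A \emph{chain term} from $b$ to $a$ of length $\tau\ge1$ is an expression $\lambda^\tau g_1\cdots g_\tau$, together with a walk $i_0\to\dots\to i_\tau$ in $G_\K$ from the owner of $b$ to the owner of $a$, such that each $g_s$ is a real rational function of $\theta^{i_s}$.

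\begin{lemma}\label{lem:real}
Suppose that
\begin{equation}\label{sls}
(I-\lambda A)\Phi_x-\lambda B\Phi_u=I,
\end{equation}
and that each entry $(a,b)$ of $\Phi_x-I$ and of $\Phi_u$ is a finite sum of chain terms from $b$ to $a$ of length at most $\bar\tau$. Then there is a semialgebraic design method, with one controller state at node $i_s$ for each factor $g_s$, such that $A_{\rm cl}^{2\bar\tau+1}=0$ whenever all the factors are defined.
\end{lemma}
\begin{proof}See Appendix~\ref{app:real}.\end{proof}

\begin{theorem}\label{th:pos}
Let $G_\K\supseteq G_\p$ be strongly connected, and suppose that there is no hidden set. Then there are nonzero polynomials $p_i(\theta^i)$ and a semialgebraic design method that is deadbeat whenever $p_i(\theta^i)\ne0$ for all $i$. On this set, its gains are rational functions.
\end{theorem}

\begin{proof}
Each nonempty $\cS$ violates~(\ref{rado}) for some designer, so Lemma~\ref{lem:poly} gives a nonzero polynomial $p_\cS$ in that designer's local model. Let $p=\prod_\cS p_\cS$, and group the factors as $p=\prod_ip_i(\theta^i)$.

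If $\theta$ and $z\ne0$ are complex and $v^TM(\theta,z)=0$ with $v\ne0$, then $p_\cS(\theta)=0$ for the support $\cS$ of $v$. Hence $pz$ vanishes on the common complex zeros of the $n\times n$ minors of $M$. By Hilbert's Nullstellensatz, some power $(pz)^s$ is a combination of these minors with real polynomial coefficients. Multiplying a square submatrix by its adjugate gives the corresponding minor times $I$. Thus $MX=(pz)^sI$ for a real polynomial matrix $X(\theta,z)$. Splitting $\Psi=p^{-s}\lambda^{s-1}X$ into its state and input rows, we get
\begin{equation}\label{bezout}
(I-\lambda A)\Psi_x-\lambda B\Psi_u=I .
\end{equation}

The entries of $\Psi$ are Laurent polynomials in $\lambda$, so $\Psi$ need not be causal. We therefore let the plant run freely for $d$ steps before acting:
\begin{equation}\label{wait}
\Phi_x=\sum_{j=0}^{d-1}\lambda^jA^j+\lambda^d\Psi_xA^d,\qquad \Phi_u=\lambda^d\Psi_uA^d .
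\end{equation}
The left side of~(\ref{sls}) is then $(I-\lambda^dA^d)+\lambda^dA^d=I$. Choose $d\ge1$ so large that $\lambda^d\Psi$ contains only powers $\lambda^\tau$ with $\tau\ge q^2$.

It remains to decompose~(\ref{wait}) into chain terms. An entry of $\lambda^jA^j$, $j\ge1$, is a sum of terms $\lambda^j\theta_{a_ja_{j-1}}\cdots\theta_{a_1a_0}$. Each is a chain term along the owners of $a_0,\dots,a_j$, since $G_\K\supseteq G_\p$. An entry of $\lambda^d\Psi A^d$ is a sum of terms of the form $\lambda^\tau p^{-s}$ times a real multiple of a monomial in $\theta$. Such a term factors as $\lambda^\tau\prod_ig_i(\theta^i)$, because both $p$ and the monomial factor in this way. Since $G_\K$ is strongly connected and has self-loops, any two nodes are joined by a walk of length at most $1+q(q-1)\le\tau$ that enters every node. Pad this walk to length $\tau$ with self-loops. Use the factor $g_i$ the first time the walk enters $i$, and the factor $1$ elsewhere. This is a chain term, and Lemma~\ref{lem:real} applies.
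\end{proof}

\begin{remark}
The method can fail only if some designer finds $p_i(\theta^i)=0$, so its success is certified locally. Its order may be very large. Theorem~\ref{th:iso}(c) gives a case in which the order of each subcontroller does not grow with the network.
\end{remark}

\subsection{Second case: at least one hidden set}

A hidden set produces an unstabilizable plant that looks typical to every designer.

\begin{lemma}\label{lem:typical}
Suppose that there is a hidden set. For each $i$, let $\cZ_i$ be a null set of local models of designer $i$. Then there are $\bar\theta\in\p$, a real $\bar z>1$, and a real $v\ne0$ such that $v^TM(\bar\theta,\bar z)=0$ and $\bar\theta^i\notin\cZ_i$ for all $i$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:typical}.\end{proof}

We also need Puiseux expansions with parameters, in the following standard form.

\begin{lemma}\label{lem:puiseux}
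Let $g:\RR^s\times(0,\infty)\to\RR$ be semialgebraic. There are integers $\omega\ge1$ and $k_0$ such that, for almost every $\eta$,
\[
g(\eta,t)=\sum_{k\ge k_0}g_k(\eta)\,t^{k/\omega}\quad\text{for all sufficiently small }t>0 .
\]
Each $g_k$ satisfies $Q_k(\eta,g_k(\eta))=0$ almost everywhere, for some real polynomial $Q_k$ of positive degree in its last argument.
\end{lemma}
\begin{proof}See Appendix~\ref{app:puiseux}.\end{proof}

\begin{theorem}\label{th:neg}
Suppose that there is a hidden set, and let $G_\K$ be arbitrary. Then
\begin{enumerate}
\item[(a)] every design method fails to stabilize a set of plants of positive measure;
\item[(b)] every semialgebraic design method has $\delta(\Gamma)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A measurable map $g$ is approximately continuous at almost every point $\eta$~\cite[Sec.~1.7]{EG}. That is, for every $\varepsilon>0$, the fraction of a cube centered at $\eta$ on which $\|g-g(\eta)\|\ge\varepsilon$ tends to zero as the cube shrinks. Let $\cZ_i$ be the exceptional set of $\Gamma_i$, and take $\bar\theta,\bar z,v$ from Lemma~\ref{lem:typical}.

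At $\bar\theta$, the row $[v^T\;0]$ is a left eigenvector of $A_{\rm cl}$ with eigenvalue $\bar z>1$. By continuity of the spectral radius, there is $\varepsilon>0$ such that $A_{\rm cl}$ is unstable whenever $\|\theta-\bar\theta\|<\varepsilon$ and $\|\Gamma_i(\theta^i)-\Gamma_i(\bar\theta^i)\|<\varepsilon$ for all $i$. If $\theta$ is uniformly distributed on a cube centered at $\bar\theta$, then $\theta^i$ is uniformly distributed on a cube centered at $\bar\theta^i$. By a union bound, all these inequalities hold with probability tending to one as the cube shrinks.

(b) Suppose that $\Gamma$ is semialgebraic and $\delta(\Gamma)>0$. We extract an exact algebraic identity from stability at large gain, and then continue it to a plant at which it cannot hold.

\emph{Step 1: rescaling.} For each $\theta$, the set of $t>0$ such that $\Gamma$ stabilizes $\theta/t$ is semialgebraic, and hence a finite union of intervals. Its indicator is therefore constant for small $t$. By bounded convergence, the set $\mathcal{G}$ of those $\theta$ for which $\theta/t$ is stabilized for all small $t$ has positive measure.

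Let $\theta=[A\;B]\in\mathcal{G}$, let $F,L,H,K$ be the controller designed for $\theta/t$, and let $A_{\rm cl}$ be the resulting closed loop, of size $N$. Taking a Schur complement shows that the characteristic polynomial of $tA_{\rm cl}$ is
\[
\chi_t(z)=\det\begin{bmatrix}zI-A&-B&0\\-K&I&-H\\-tL&0&zI-tF\end{bmatrix}.
\]
For small $t$, its roots have modulus less than $t$. Thus $\chi_t(z)\to z^N$ as $t\to0$.

\emph{Step 2: an exact identity.} Laplace expansion along the first $n$ rows gives $\chi_t(z)=\sum_\beta\mu_\beta(\theta,z)c_\beta$. Here the $\mu_\beta$ are the $n\times n$ minors of $M$, and each $c_\beta$ is a fixed polynomial in $z$ and the entries of $K,H,tL,tF$. Each of these entries is a semialgebraic function of $t$ and one local model. Expand them by Lemma~\ref{lem:puiseux} and take the coefficient of $t^0$. The exponents are bounded below and have a common denominator, uniformly in $\theta$, so only finitely many coefficients $w_1(\theta),\dots,w_\ell(\theta)$ of the expansions contribute. We obtain fixed polynomials $\tilde c_\beta$ such that
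\[
\Delta(\theta,z,w):=z^N-\sum_\beta\mu_\beta(\theta,z)\,\tilde c_\beta(z,w)
\]
satisfies $\Delta(\theta,z,w(\theta))=0$ for almost every $\theta\in\mathcal{G}$ and all $z$. Almost everywhere, each $w_j(\theta)$ is a root of a polynomial $Q_j(\theta^{i_j},\cdot)$ of positive degree that involves one designer $i_j$ only. Let $\alpha_j(\theta^{i_j})$ be its leading coefficient, which is a nonzero polynomial.

\emph{Step 3: continuation.} By Lemma~\ref{lem:typical}, there are $\bar\theta$ and $\bar z>1$ such that all $\mu_\beta(\bar\theta,\bar z)$ vanish and no $\alpha_j$ vanishes at $\bar\theta$. For every $\theta$ at which no $\alpha_j$ vanishes, define
\[
\Lambda(\theta)=\prod_{y}\Delta(\theta,\bar z,y),
\]
where $y=(y_1,\dots,y_\ell)$ and each $y_j$ runs over the complex roots of $Q_j(\theta^{i_j},\cdot)$, with multiplicity. The product is symmetric in the roots of each $Q_j$. It is therefore a polynomial in $\theta$ and $1/\alpha_1,\dots,1/\alpha_\ell$. One factor vanishes at almost every point of $\mathcal{G}$, so this rational function is identically zero. At $\bar\theta$, however, every factor equals $\bar z^N\ne0$. This is a contradiction.
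\end{proof}

\begin{remark}
Theorem~\ref{th:neg} places no bound on the orders $\nu_i$ or on the gains, and it allows a complete control graph. It applies in particular to static design methods, and to dynamic subcontrollers that do not exchange their states.
\end{remark}

For a given $\cS$, Definition~\ref{def:hidden} is a matroid intersection problem for each designer. The search over $\cS$ is hard in general.

\begin{proposition}
Deciding whether a hidden set exists is NP-complete, even for communication-less design graphs and $n_i\le2$.
\end{proposition}

\begin{proof}
The set and the chosen pairs form a certificate. Given a formula in conjunctive normal form, create for each variable a subsystem whose two states are its two literals. Add a subsystem with one state $o$, which owns all inputs. Let $A$ be diagonal with free diagonal. For each variable, add an input acting on $o$ and both its literals. For each clause, add an input acting on $o$ and the literals of the clause.

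Let $\cS$ be hidden. It cannot contain both literals of a variable, since their two columns would be exposed to one designer and have $\rho=1$. Also, no input acts on exactly one state of $\cS$. It follows that $\cS$ contains $o$, exactly one literal of each variable, and a literal of each clause. Conversely, $o$ and the true literals of a satisfying assignment form a hidden set. Indeed, no input column is then exposed, and each designer has one exposed column, which offers the difference $e_0$.
\end{proof}

\section{Actuation Influence on the Required Model Information}\label{sec:iso}

In this section, the pattern has dense blocks, with $n_i=n_0$ and $m_i=m_0$ for all $i$. Almost every such plant is controllable, since a decoupled controllable one exists. For a set $\cT$ of subsystems, let $\partial\cT$ consist of the members of $\cT$ that have an out-neighbor outside $\cT$ in $G_\p$. Define
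\[
h=\min\left\{\frac{|\partial\cT|}{|\cT|}\;\middle|\;\cT\ne\emptyset\text{ and some designer knows all of }\cT\right\}.
\]

\begin{theorem}\label{th:iso}
For the patterns of this section, the following hold.
\begin{enumerate}
\item[(a)] If $m_0/n_0<h$, then there is a hidden set.
\item[(b)] If $m_0/n_0>h$ and the common automorphisms of $G_\p$ and $G_\comm$ act transitively on the nodes, then there is no hidden set.
\item[(c)] In the situation of (b), let $G_\p$ be undirected of degree $D$, let each designer know the subsystems within distance $r\ge1$, and let $G_\K$ join all nodes within distance $r+1$. Then some design method is deadbeat for almost every plant, with orders $\nu_i$ and settling time bounded in terms of $r$, $D$, and $n_0$ only.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\cS$ be the set of all states, and let $\cJ$ be a set of columns exposed to designer $i$. Consider a connected component of the hypergraph formed by the edges $\cN_c$, $c\in\cJ$. Its vertices are the states of a set $\cT$ of subsystems known to $i$. By connectedness, the differences $e_a-e_b$ within its edges span $n_0|\cT|-1$ dimensions. Each of its columns is an input of $\cT$ or a state of $\cT\setminus\partial\cT$, so it has at most
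\[
m_0|\cT|+n_0|\cT|-n_0|\partial\cT|\le n_0|\cT|-1
\]
columns. Different components use disjoint coordinates. Summing over them gives~(\ref{rado}).

(b) For a set $\cR$ of rows, let $\cJ_\cR$ be the set of columns whose free entries all lie in $\cR$. If $\cT$ attains $h$ and $\cR$ is its set of states, then
\[
|\cJ_\cR|=m_0|\cT|+n_0|\cT|-n_0|\partial\cT|>|\cR| .
\]
Call $\cR$ \emph{critical} if it is inclusion-minimal with $|\cJ_\cR|>|\cR|$. Critical sets are nonempty, and we have just seen that some designer knows one. The automorphisms, together with the permutations of the states within a subsystem, act transitively on the states. Hence every state lies in a critical set known to some designer.

Given a nonempty $\cS$, choose such a set $\cR$ meeting $\cS$, and put $\cJ=\cJ_\cR\setminus\cJ_{\cR\setminus\cS}$. By minimality,
\[
|\cJ|>|\cR|-|\cR\setminus\cS|=|\cR\cap\cS| .
\]
For $c\in\cJ$, we have $\emptyset\ne\cN_c\subseteq\cR\cap\cS$, so $c$ is exposed to the designer who knows $\cR$. If $c\in\cS$, then $c\in\cN_c$ because the diagonal is free. All differences therefore lie in the span of $e_0$ and the vectors $e_a-e_b$ with $a,b\in\cR\cap\cS$. Thus $\rho(\cJ)\le|\cR\cap\cS|<|\cJ|$, and $\cS$ is not hidden.

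(c) For each state $a$, choose a critical set $\cR\ni a$ known to a designer $i(a)$. Consider the submatrix of $M$ with rows $\cR$ and columns $\cJ_\cR$. By the count in (b), Lemma~\ref{lem:poly} applies to every nonempty $\cS\subseteq\cR$ with columns from this submatrix. The argument leading to~(\ref{bezout}) then gives a right inverse of $\lambda$ times this submatrix. Its entries are Laurent polynomials in $\lambda$ with coefficients rational in $\theta^{i(a)}$. The columns $\cJ_\cR$ of $M$ vanish outside $\cR$. So column $a$ of this inverse, padded with zeros, can serve as column $a$ of $\Psi$ in~(\ref{bezout}). It is supported within distance $r$ of $i(a)$.

For given $r,D,n_0$, only finitely many submatrix patterns occur. The exponents of $\lambda$ in $\Psi$ can thus be taken in $[-\kappa,\kappa]$, with an integer $\kappa=\kappa(r,D,n_0)$. Use~(\ref{wait}) with $d=2\kappa+4$. The terms of $\lambda^jA^j$ are treated as before. A term of $\lambda^d\Psi A^d$ has delay at least $d/2+2$. It is a product of entries of $A$ along a walk of length $d$ ending at some state $a$, times a coefficient in column $a$ of $\Psi$. Since designers know their neighbors, a chain can traverse this walk two edges at a time, in $d/2$ steps. One more step reaches $i(a)$, where the coefficient is applied, and another reaches the destination. Self-loops absorb the remaining delay. All chains have length at most $3\kappa+4$ and move at most $r+1$ hops per step, and boundedly many start at each node. Lemma~\ref{lem:real} completes the proof.
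\end{proof}

\begin{corollary}\label{cor:graphs}
Let $G_\p$ be undirected, and let each designer know exactly the subsystems within distance $r\ge1$.
\begin{enumerate}
\item[(a)] On an $s$-dimensional torus of side at least $2r+2$, we have $2/(2r+1)\le h\le s/r$, with $h=2/(2r+1)$ for a ring. Thus there is a hidden set if $r<n_0/m_0-1/2$, and none if $r>s\,n_0/m_0$.
\item[(b)] On a $D$-regular graph with $D\ge3$ and girth at least $2r+2$, there is a hidden set whenever $m_0/n_0\le(D-2)/(D-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Split $\cT$ into maximal segments parallel to one axis. Each has at most $2r+1$ nodes, and its endpoints lie in $\partial\cT$. This gives the lower bound, which a ball in a ring attains. In general, a ball has $\sum_k2^k\binom sk\binom rk$ nodes, of which $\sum_k2^k\binom sk\binom rk\frac kr$ are at distance exactly $r$. Since $k\le s$, the upper bound follows.

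(b) Balls induce trees, so $\cT$ induces a forest. Let a component have $b$ nodes in $\partial\cT$ and $a$ other nodes. If $a\ge1$, counting degrees gives $2(a+b-1)\ge Da+b$. Hence $b>(D-2)a$, which also holds if $a=0$. Therefore $h>(D-2)/(D-1)$.
\end{proof}

\begin{remark}
For $m_0/n_0=1/2$, a ball of radius two in a ring has ratio $2/5$, and a ball of radius three in a square torus has ratio $12/25$. With $D=3$ in Corollary~\ref{cor:graphs}(b), this gives the examples in the introduction. Part (a) of Theorem~\ref{th:iso} needs no symmetry. If $G_\p$ is an expander in which $|\partial\cT|/|\cT|>m_0/n_0$ whenever $0<|\cT|\le\gamma q$, then almost all plants can be stabilized only if some designer knows more than $\gamma q$ subsystems. The borderline case $m_0/n_0=h$ is left to Definition~\ref{def:hidden}.
\end{remark}

\section{Extensions to Worst-Case Guarantees}\label{sec:worst}

For fully-actuated plants, communication-less design gives a finite competitive ratio and stabilizes every plant~\cite{FLJ}. We now find the model information that these two guarantees require under under-actuation. Both lower bounds use only $B_{ii}=[I\;\;0]^T$, so small input gains play no part. We write $\bar x$ and $\bar u$ for the vectors in $\RR^q$ formed by the first state and the first input of each subsystem.

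\begin{theorem}\label{th:ratio}
Let the pattern have dense blocks, let $G_\p$ be strongly connected and $G_\K$ complete, and let $m_o<n_o$ for some subsystem $o$. Then some design method has finite competitive ratio if and only if $G_\comm$ is complete.
\end{theorem}

\begin{proof}
With a complete design graph, the linear quadratic regulator has ratio one. Suppose now that designer $i$ does not know subsystem $j$. Let $y$ be the last state of subsystem $o$, which is not actuated. For a nonsingular $q\times q$ matrix $E$ supported on $G_\p$ and a scalar $\mu>0$, consider the plant
\[
\bar x(k+1)=\mu\sigma(k)+\bar u(k),\qquad y(k+1)=\mu\sigma_o(k),\qquad \sigma=E\bar x-e_oy,
\]
with all other rows of $A$ equal to zero. Put $g=E^{-1}e_o$. Choosing $\bar u(0)$ so that $\bar x(1)=g\,y(1)$ gives $\sigma(1)=0$, and then $u(1)=0$ gives $x(2)=0$. So the plant is stabilizable.

Start from $y(0)=-1/\mu$, with all other states zero. Then $y(1)=1$ and $\bar x(1)=e_o+\bar u(0)$. The input above shows that $J^*\le1+\|g\|^2+\|g-e_o\|^2$ for all $\mu$. On the other hand, every controller has
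\[
J\ge\tfrac12\|\bar x(2)-\bar u(1)\|^2=\tfrac12\mu^2\|E(\bar x(1)-g)\|^2 .
\]

Take $E=(q+1)I-S$, where $S_{ab}=1$ if $(b,a)$ is an edge of $G_\p$ and $S_{ab}=0$ otherwise. By the Neumann series and strong connectivity, all entries of $E^{-1}$ are positive. For $E'=E+e_je_j^T$ and $g'=(E')^{-1}e_o$, the Sherman--Morrison formula gives
\[
g_i-g_i'=\frac{(E^{-1})_{ij}(E^{-1})_{jo}}{1+(E^{-1})_{jj}}>0 .
\]
The two plants differ only in subsystem $j$, so $\bar x_i(1)$ is the same for both. It is at distance at least $(g_i-g'_i)/2$ from $g_i$ or from $g_i'$. Letting $\mu\to\infty$ gives $r_\p(\Gamma)=\infty$.
\end{proof}

\begin{theorem}\label{th:every}
Let the pattern have dense blocks, let $G_\p$ be strongly connected and $G_\K\supseteq G_\p$, and let $m_i<n_i$ for all $i$. Then some design method stabilizes every stabilizable plant if and only if some designer knows all subsystems.
\end{theorem}

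\begin{proof}
Suppose that one designer knows all subsystems. Delay lines with unit gains along $G_\K$ can deliver $x(k-q)$ to its node, and can carry a signal $\hat u$ from there to the actuators so that $u(k)=\hat u(k-q)$. A stabilizable plant together with these delay lines is stabilizable from $\hat u$ and detectable from $x(k-q)$. The designer adds the linear quadratic Gaussian compensator of this system, with identity weights. Its order is fixed, and it is continuous on the open set of stabilizable plants.

Conversely, suppose that every designer misses a subsystem. Let $y\in\RR^q$ collect the last states of the subsystems. For $E$ supported on $G_\p$, consider the plant with $y(k+1)=2y(k)+E\bar x(k)$ and all other rows of $A$ equal to zero. It is stabilizable if $\det E\ne0$, and has the uncontrollable eigenvalue $2$ otherwise.

Let $\mathcal{Y}$ be the set of singular matrices $E$ of this form whose principal minors of order $q-1$ are all nonzero. By the matrix-tree theorem, it contains the Laplacian of $G_\p$. On $\mathcal{Y}$ we have $\partial\det E/\partial E_{jj}\ne0$ for every $j$. So $\mathcal{Y}$ is a smooth hypersurface, and its projection onto the rows known to any one designer is a submersion. Preimages of null sets under submersions are null. Hence there is a point of $\mathcal{Y}$ at which every $\Gamma_i$, viewed as a function of the rows of $E$ known to $i$, is approximately continuous. As in the proof of Theorem~\ref{th:neg}(a), $\Gamma$ fails for a set of matrices $E$ of positive measure. Almost all of them are nonsingular.
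\end{proof}

\section{Conclusion}\label{sec:conclusion}
For linear time-invariant subcontrollers that exchange their states over a strongly connected supergraph of the plant graph, hidden sets are the only obstruction to stabilizing almost all plants with limited model information. The best stabilized fraction of a semialgebraic design method is either zero or one. In strongly connected networks of under-actuated subsystems with dense blocks, a finite competitive ratio requires every designer to know the whole model, and stabilizing every stabilizable plant requires one designer to know it. Stabilizing almost every plant can require much less. We have not characterized the cases in which static gains suffice, and we do not know whether Theorem~\ref{th:neg}(b) holds for all Borel design methods.

\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
If $\cN_c=\emptyset$ for some $c\in\cJ$, then $c\in\cS$ and $f_c=-zv_c\ne0$. There is no solution, and the polynomial $1$ will do. Otherwise, choose $b(c)\in\cN_c$ for each $c\in\cJ$, and rewrite $f_c=0$ as
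\[
\theta_{b(c)c}=\frac{zv_c}{v_{b(c)}}-\sum_{a\in\cN_c\setminus\{b(c)\}}\theta_{ac}\frac{v_a}{v_{b(c)}},
\]
where the first term is absent if $c\notin\cS$. The exponent vectors of the monomials in $(z,v)$ on the right generate a lattice of rank $\rho(\cJ)$. Choosing a basis of this lattice expresses all of them as Laurent monomials in $\rho(\cJ)$ nonzero quantities.

Let $s$ be the number of free entries in $\cS\times\cJ$. At any solution, these $s$ entries are the values of $s$ fixed Laurent polynomials with integer coefficients in $s-|\cJ|+\rho(\cJ)<s$ variables. Any $s$ rational functions of fewer than $s$ variables are algebraically dependent over $\RR$. A nonzero relation among them is the required polynomial.

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
For each chain term from $b$ to $a$, introduce scalar controller states $\zeta_1,\dots,\zeta_\tau$, with $\zeta_s$ at node $i_s$, and set
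\[
\zeta_1(k+1)=g_1w_b(k),\qquad \zeta_s(k+1)=g_s\zeta_{s-1}(k)\quad(2\le s\le\tau).
\]
Here $w_b$ denotes $x_b$ minus the sum of the last states of the chains in row $b$ of $\Phi_x-I$. Let $u_a$ be the sum of the last states of the chains in row $a$ of $\Phi_u$. The signal $w_b$ is a combination, with constant coefficients, of states held at the owner of $b$. These equations therefore have the form~(\ref{ctrl}) and respect $G_\K$, and the coefficients at node $i$ depend on $\theta^i$ only. Setting a factor to zero where its denominator vanishes gives a semialgebraic design method.

Suppose that all factors are defined, and take any $x(0)$ and $\xi(0)$. For $k\ge s$, we have $\zeta_s(k)=g_1\cdots g_s\,w_b(k-s)$. Hence $x(k)=(\Phi_xw)(k)$ and $u(k)=(\Phi_uw)(k)$ for $k\ge\bar\tau$. For $k\ge\bar\tau+1$, the plant equation and~(\ref{sls}) give
\[
0=x(k)-Ax(k-1)-Bu(k-1)=w(k).
\]
So all controller states vanish for $k\ge2\bar\tau+1$, and then $x(k)=w(k)=0$.

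\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}
Let $\cS$ be hidden. Every active column has $\cN_c\ne\emptyset$, since otherwise $\cE_c$ would be a singleton exposed to all designers. Let $\mathcal{Y}$ be the set of real triples $(\theta,v,z)$ with $v\in(0,\infty)^\cS$ and $z>1$ that satisfy all equations~(\ref{fc}). Each nontrivial equation can be solved for one entry of its own column. Thus $\mathcal{Y}$ is the graph of an analytic map over a convex open set, and we give it the Lebesgue measure of that set.

We claim that, for each $i$, the map $\pi_i:\mathcal{Y}\ni(\theta,v,z)\mapsto\theta^i$ has surjective differential at some point. Take $z=2$ and $v_a=1$ for $a\in\cS$. Let $\sigma_c=1$ if $c\in\cS$, and $\sigma_c=0$ otherwise. The gradient of $f_c$ with respect to $(\log z,\log v)$ is $\sum_{a\in\cN_c}\theta_{ac}e_a$, minus $2(e_0+e_c)$ if $c\in\cS$. For each column exposed to $i$, use the pair from Definition~\ref{def:hidden} as follows, and set the other entries of the column to zero.
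\begin{itemize}
\item For a pair $\{e_a,e_0+e_c\}$, put $\theta_{ac}=2$. Then $f_c=0$, and the gradient is $2(e_a-e_0-e_c)$.
\item For a pair $\{e_a,e_b\}$, put $\theta_{ac}=t+2\sigma_c$ and $\theta_{bc}=-t$. Then $f_c=0$, and the gradient divided by $t$ tends to $e_a-e_b$ as $t\to\infty$.
\end{itemize}
For large $t$, these gradients are linearly independent. Fill in the remaining columns in any way that satisfies~(\ref{fc}).

Now prescribe any first-order variation of $\theta^i$. By the independence of the gradients, some variation of $(v,z)$ preserves all exposed equations to first order. Every other nontrivial equation contains an entry unknown to $i$, which has coefficient $v_a=1$ and occurs in no other equation. Varying that entry preserves the equation. We have found a tangent vector to $\mathcal{Y}$ with the prescribed image, which proves the claim.

Since $\mathcal{Y}$ is connected and $\pi_i$ is analytic, the differential of $\pi_i$ is surjective outside a null set. Near each point of surjectivity, $\pi_i$ is a coordinate projection in suitable coordinates. By Fubini's theorem, $\pi_i^{-1}(\cZ_i)$ is null. Any point of $\mathcal{Y}$ outside these $q$ null sets has the required properties.

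\section{Proof of Lemma~\ref{lem:puiseux}}\label{app:puiseux}
We use three standard facts~\cite[Ch.~2]{BCR}. Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic function of one variable is continuous outside a finite set. The graph of a real-valued semialgebraic function has empty interior, and so lies in the zero set of a nonzero polynomial.

Let $Q(\eta,t,g(\eta,t))=0$, where $Q\ne0$ has degree $\ell$. The set $\mathcal{U}$ of those $\eta$ for which $Q(\eta,\cdot,\cdot)\ne0$ is semialgebraic and has full measure. For $\eta\in\mathcal{U}$ and small $t>0$, the function $g(\eta,\cdot)$ is a continuous branch of a plane curve of degree at most $\ell$. By Puiseux's theorem, it is a convergent Laurent series in $t^{1/j}$ for some $j\le\ell$. The leading coefficient of $Q(\eta,t,\cdot)$ vanishes at $t=0$ to order at most $\ell$, so Cauchy's root bound gives $g(\eta,t)=O(t^{-\ell})$. We may therefore take $\omega=\ell!$ and $k_0=-\ell\omega$ for all $\eta\in\mathcal{U}$.

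The coefficients satisfy
\[
g_k(\eta)=\lim_{t\downarrow0}\,t^{-k/\omega}\Bigl(g(\eta,t)-\sum_{k_0\le j<k}g_j(\eta)\,t^{j/\omega}\Bigr).
\]
By induction on $k$, they are real semialgebraic functions on $\mathcal{U}$. Hence $Q_k(\eta,g_k(\eta))=0$ on $\mathcal{U}$ for some nonzero polynomial $Q_k$. It has positive degree in its last argument, because a nonzero polynomial in $\eta$ alone cannot vanish on $\mathcal{U}$.

\end{document}
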